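# The convergence rate of the expected utility of the best option in preferential Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferential Bayesian optimization seeks the maximum of a latent utility function from noisy choices among a few alternatives. A standard rule for selecting the alternatives is the expected utility of the best option (qEUBO). Its existing convergence guarantee requires a finite domain and separated utilities, and does not cover the Gaussian process priors with which the rule is used. In this paper we determine its behaviour for such priors, under logistic choice noise. We first prove consistency for every centered Gaussian process with continuous sample paths. We then show that the Bayesian simple regret after $n$ queries is $n^{-1/2+o(1)}$ for all Matérn priors and for the squared exponential prior, in any dimension and for any fixed number of alternatives per query. Finally, we show that the best exponent attainable under a Matérn prior of smoothness $\nu$ is $\max(1/2,\,1-1/\nu)$. Thus qEUBO has the optimal exponent if and only if $\nu\le2$. Under the squared exponential prior, even a non-adaptive design attains $n^{-1+o(1)}$.

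## 1. Introduction

In many design problems the objective cannot be measured, but a person can say which of several alternatives they prefer. Preferential Bayesian optimization [4, 6, 8] places a Gaussian process prior on the person's utility function $f$, and chooses the alternatives one query at a time.

One of the most widely used rules shows the $q$ alternatives that maximize
$$\alpha_t(x_1,\dots,x_q)=\mathrm E_t\max_{j\le q}f(x_j),\tag{1.1}$$
where $\mathrm E_t$ is the posterior expectation after $t$ answers. This criterion was studied by Viappiani and Boutilier [18] for preference elicitation. It was brought to Gaussian process optimization by Lin et al. [13] and Astudillo et al. [1], under the names EUBO and qEUBO. It is one-step Bayes optimal when the answers are noiseless.

Much less is known about its behaviour over many steps. Astudillo et al. [1] prove that its Bayesian simple regret is $o(1/n)$ when $q=2$ and the domain is finite. Their conditions in effect keep the utility gaps away from zero and the accuracy of the answers away from $1/2$. To our knowledge, no rate, and indeed no consistency result, is available for a Gaussian process on a continuous domain. Wu and Gardner [20] have recently observed in experiments that EUBO queries collapse around the estimated maximizer, which raises the question of whether the rule explores enough.

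Regret bounds do exist for other preferential algorithms, built on confidence sets [11, 14, 21]. They concern utilities in the reproducing kernel Hilbert space, and the sharpest [11] corresponds to a simple regret of order $n^{-\nu/(2\nu+d)}$ for the Matérn kernel in dimension $d$. For sample paths of the prior and numerical observations, cumulative regret of order $\sqrt n$ up to logarithms has been obtained for smooth processes in dimension one [16], for Brownian motion [19], and for GP-UCB under sufficiently smooth priors [10]. None of these analyses applies to (1.1), which has no exploration parameter and is computed from a non-Gaussian posterior.

Let $R_n$ denote the expected difference between $\max f$ and the value of $f$ at the maximizer of the posterior mean after $n$ queries. Our main result is that qEUBO satisfies
$$R_n=n^{-1/2+o(1)}$$
for every $d$, every $q\ge2$ and every smoothness $\nu\in(0,\infty]$. The table compares this with other designs. Each entry is an exponent $b$ in a rate $n^{-b+o(1)}$.

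| Prior | qEUBO | Best design |
|---|---|---|
| Matérn, $\nu\le2$ | $1/2$ | $1/2$ |
| Matérn, $\nu>2$ | $1/2$ | $1-1/\nu$ |
| Squared exponential | $1/2$ | at least $1$, without adaptivity |

The main step of the upper bound is a comparison between two posterior quantities. The first is the expected gain from knowing the maximizer of $f$. The second is the expected improvement of one fixed challenger over the current recommendation. Although the first involves a maximum over a continuum, we show that it exceeds the second by at most a factor $n^{o(1)}$, up to an additive $1/n$.

The lower bound gives a quantitative form to the collapse seen in [20]. The alternatives that qEUBO shows are so close to optimal that comparing them reveals little about the slope of $f$.

Our results concern the exact posterior and exact maximization of (1.1), under the logistic choice model of [1]. They do not cover probit noise. They identify exponents only, and the factors $n^{o(1)}$ depend on the prior, on $d$ and on $q$.

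Section 2 describes the model and gathers estimates on the posterior and on near-optimal sets. Section 3 proves consistency and the upper bound. Section 4 proves the matching lower bound and determines the optimal exponent. The estimates of Section 2 are proved in Appendix A.

## 2. Preliminaries: Gaussian processes and preference queries

### 2.1. Model

Let $f$ be a centered Gaussian process on $\mathbb X=[0,1]^d$, with covariance $k$ and continuous sample paths. We write
$$f^*=\max f,\qquad \Delta(x)=f^*-f(x),\qquad S(\rho)=\{x:\Delta(x)\le\rho\}.$$
Fix $q\ge2$. The $t$-th query is a tuple $X_t\in\mathbb X^q$, and the answer $Y_t\in\{1,\dots,q\}$ satisfies
$$\mathrm P(Y_t=j\mid f,Y_1,\dots,Y_{t-1})=\frac{e^{f(X_{t,j})}}{\sum_l e^{f(X_{t,l})}}.$$
Any positive noise level can be absorbed into the scale of $k$. Let $\mathcal F_t$ be the finite $\sigma$-algebra generated by $Y_1,\dots,Y_t$, and let $\mathrm P_t$ and $\mathrm E_t$ denote conditioning on $\mathcal F_t$.

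**Definition 2.1.** A *design* is a sequence of queries such that $X_{t+1}$ is $\mathcal F_t$-measurable for all $t\ge0$. It is a *qEUBO design* if $X_{t+1}$ always maximizes $\alpha_t$ over $\mathbb X^q$, with ties broken arbitrarily.

Let $m_t=\mathrm E_tf$, and let $\hat x_t$ be a maximizer of $m_t$. The residual regret and the Bayesian simple regret are
$$r_t=\mathrm E_t\Delta(\hat x_t)=\min_x\mathrm E_t\Delta(x),\qquad R_t=\mathrm E\,r_t .$$
We denote by $R_n^*$ the infimum of $R_n$ over all designs. Randomization does not lower this infimum, as one sees by conditioning on the random seed.

**Standing assumptions 2.2.** Except in Lemmas 2.4 and 2.5 and Proposition 3.1, $f$ is the restriction of a stationary process whose spectral density $\hat k$ satisfies one of the following conditions:

i) $\hat k(\omega)$ lies between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, for some $\nu\in(0,\infty)$;

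ii) $\hat k$ is bounded away from zero on bounded sets and has finite moments of all orders. In this case we set $\nu=\infty$.

The Matérn covariances satisfy i), and the squared exponential covariance satisfies ii). Let $\mathbb H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb X$, and put $\varphi(x)=k(x,\cdot)$.

**Remark 2.3.** We use the following standard consequences of these assumptions. For every non-integer $a<\nu$, the map $\varphi:\mathbb X\to\mathbb H$ and the sample paths of $f$ are of Hölder class $C^a$, and $\|f\|_{C^a}$ has Gaussian tails. In case i), $\mathbb H$ is the Sobolev space $H^{\nu+d/2}$ restricted to $\mathbb X$, with an equivalent norm.

In both cases $\mathbb H$ contains the band-limited Schwartz functions, whose restrictions are dense in $C^1(\mathbb X)$. Approximating the functions $2x_i$ gives smooth $\ell_1,\dots,\ell_d\in\mathbb H$ with
$$\partial_1\ell_1\ge1,\qquad |x-y|\le\sum_i|\ell_i(x)-\ell_i(y)|.\tag{2.1}$$
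The law of $f$ also has full support in $C(\mathbb X)$. Hence, for some $c_0>0$, the event
$$\mathcal B=\{\Delta(x)\ge c_0\text{ whenever }\operatorname{dist}(x,\partial\mathbb X)\le c_0\}\tag{2.2}$$
has positive probability.

For a horizon $n$ we set
$$L=(\log n)^{3/4},\qquad \beta=qLe^{2L}.$$
A sequence is *negligible* if it is $O(n^{-b})$ for every $b$. An event is *overwhelming* if its complement has negligible probability. Thus $e^{-cL^2}$ is negligible, whereas $e^{CL}$ and $\beta$ are $n^{o(1)}$.

Constants $c,C$ may depend on $k,d,q$ and on parameters declared fixed, but never on $n$, $t$ or the design. Inequalities involving $n$ are asserted for all sufficiently large $n$.

Finally, fix $a_0\in(0,\min(\nu,1))$, and let $\|f\|_\circ\ge\|f\|_\infty$ be the $C^{a_0}$ norm. Let $Z_n\subset\mathbb X$ be a grid of size polynomial in $n$, such that each point of $\mathbb X$ is within $n^{-4/a_0}$ of $Z_n$.

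### 2.2. Conditioning on finitely many answers

The posterior is not Gaussian, but we can compare it from both sides with a Gaussian measure. Define
$$Q_t(g)=\sum_{i\le t}\sum_{j<l}\big(g(X_{i,j})-g(X_{i,l})\big)^2,$$
and let $V_t$ be the self-adjoint operator on $\mathbb H$ with $\langle g,V_tg\rangle=\|g\|^2+Q_t(g)$. Put
$$\|v\|_t=\langle v,V_t^{-1}v\rangle^{1/2}\le\|v\|,\qquad s_t(x,y)=\|\varphi(x)-\varphi(y)\|_t .$$
Each $s_t$ is a pseudometric, bounded by $\bar s=\max s_0$.

**Lemma 2.4.** Let $B>0$, and let $Z$ be a finite set containing $x$, $y$ and all points of the first $t$ queries. Put $A=\{\max_Z|f|\le B\}$ and $\sigma=qe^{2B}s_t(x,y)$. Under $\mathrm P_t(\cdot\mid A)$, the variable $f(x)-f(y)$ has variance at most $\sigma^2$. For every $u>0$, it deviates from its mean by more than $u\sigma$ with probability at most $2e^{-u^2/2}$.

The next lemma goes in the opposite direction. It says that posterior tails cannot drop abruptly on the scale $s_t$.

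**Lemma 2.5.** Let $D=f(x)-f(y)$ and $s=s_t(x,y)$. Then
$$\mathrm E_t(D+s)^+\le e^{L+1/2}\,\mathrm E_tD^++e^{-L^2/4}\big(\mathrm E_t(D+s)^2\big)^{1/2}.$$

**Proposition 2.6.** Uniformly over designs, it holds with overwhelming probability that, for all $t\le n$ and all $x,y\in\mathbb X$,
$$|(f-m_t)(x)-(f-m_t)(y)|\le\beta s_t(x,y)+n^{-2}.\tag{2.3}$$

### 2.3. Near-optimal sets

The first result bounds the number of regions in which $f$ comes close to its maximum. For Brownian motion, a bound of this kind on the expected number of near-optimal points is due to Grill et al. [9].

**Proposition 2.7.** Let $\nu<\infty$. With overwhelming probability, simultaneously for all $\rho\ge n^{-2}$, the set $S(\rho)$ is covered by $n^{o(1)}$ cubes contained in $\mathbb X$, each of side at most $2\rho^{1/\nu}$.

Call a set $U\subset\mathbb X$ *$(K,\eta)$-flat* if all points of $\varphi(U)$ lie within distance $\eta$ of a common subspace of $\mathbb H$ of dimension at most $K$. Put $p=d/\nu$, with $p=0$ if $\nu=\infty$.

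**Corollary 2.8.** For every fixed $\varepsilon>0$ there are an integer $K$ and sets $\mathcal N_n\subset C(\mathbb X)$ with the following properties. The event $f\in\mathcal N_n$ is overwhelming. On this event, for all $n^{-2}\le\eta\le\rho$, the set $S(\rho)$ is covered by at most $n^\varepsilon(\rho/\eta)^p$ sets that are $(K,\eta)$-flat.

The last result replaces the usual assumption of a non-degenerate Hessian at the maximizer.

**Lemma 2.9.** Fix a nonzero $\ell\in\mathbb H$. For $z>0$, let
$$W(z)=\max(f+z\ell)+\max(f-z\ell)-2f^*.$$
Then $\mathrm EW(z)\le Cz^2$ and
$$z|\ell(x)-\ell(y)|\le W(z)+\Delta(x)+\Delta(y)\qquad(x,y\in\mathbb X).\tag{2.4}$$
Moreover, there is an almost surely finite $C_f$, depending only on $f$ and $\ell$, such that
$$(\ell(x)-\ell(y))^2\le C_f\,(\Delta(x)+\Delta(y))\qquad(x,y\in\mathbb X).\tag{2.5}$$

## 3. The expected utility of the best option

### 3.1. Expected gain and consistency

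The process $(r_t)$ is a minimum of martingales, and is therefore a non-negative supermartingale for any design. In particular, $R_t$ is non-increasing. This property of Bayes risks goes back to DeGroot [7]. Bect, Bachoc and Ginsbourger [2] use it, for the same functional, to prove consistency of the knowledge gradient under Gaussian observations.

Define the maximal expected gain of a single challenger,
$$G_t=\max_u\mathrm E_t\big(f(u)-f(\hat x_t)\big)^+ .$$
For a qEUBO design, write $X_{t+1}=(x_1,\dots,x_q)$, relabelled so that $x_1$ has the largest posterior mean. Comparison with the queries $(\hat x_t,u,\dots,u)$ gives $\alpha_t(X_{t+1})\ge m_t(\hat x_t)+G_t$. Hence
$$G_t+m_t(\hat x_t)-m_t(x_1)\le\sum_j\mathrm E_t\big(f(x_j)-f(x_1)\big)^+.\tag{3.1}$$

**Proposition 3.1.** For any centered Gaussian process with continuous sample paths and any qEUBO design, $r_t\to0$ almost surely and in $L^1$.

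*Proof.* Fix two positions $j<l$ in the query, and let $v_t=\varphi(X_{t+1,j})-\varphi(X_{t+1,l})$. These vectors lie in a compact set. Given $\eta>0$ and $N$, all but finitely many $v_t$ are therefore within $\eta$ of $N$ earlier ones. The average $\bar v$ of those earlier vectors satisfies $\langle\bar v,g\rangle^2\le\langle g,V_tg\rangle/N$ for all $g$, so $\|v_t\|_t\le\eta+N^{-1/2}$. Thus $\|v_t\|_t\to0$.

Let $D=f(x_j)-f(x_1)$. Since $\mathrm E_tD\le0$, for any number $b$ we have
$$\mathrm E_tD^+\le\tfrac12\mathrm E_t|D-\mathrm E_tD|\le\mathrm E_t|D-b|.$$
Take $b=\mathrm E_t(D\mid A)$, with $A$ as in Lemma 2.4, so that $|b|\le2B$. This gives
$$\mathrm ED^+\le qe^{2B}\,\mathrm E\,s_t(x_j,x_1)+4\,\mathrm E\big[\|f\|_\infty;\ \|f\|_\infty>B\big].$$
Let $t\to\infty$ and then $B\to\infty$. By (3.1), $\mathrm EG_t\to0$.

For any finite set $Z$, we have $R_t\le\mathrm E(f^*-\max_Zf)+|Z|\,\mathrm EG_t$. Hence $R_t\to0$. Almost sure convergence follows from the supermartingale convergence theorem. ∎

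### 3.2. Comparison of the regret with the expected gain

The factor $|Z|$ in the preceding proof would cost a power of $n$ in a rate. We now remove it.

Fix $\varepsilon>0$, and take $K$ and $\mathcal N_n$ from Corollary 2.8. Given the first $t$ answers, let $\mathcal G_t$ be the set of functions in $\mathcal N_n$ that satisfy (2.3) at time $t$. Choose a negligible $\delta_n>0$ with $\mathrm P(f\notin\mathcal G_t)\le\delta_n^2$ for all $t\le n$. By Markov's inequality and Remark 2.3, the $\mathcal F_t$-measurable events
$$\Omega_t=\big\{\mathrm P_t(f\notin\mathcal G_t)\le\delta_n,\ \ \mathrm E_t\|f\|_\circ^2\le n^2\big\}$$
are overwhelming, uniformly in $t\le n$. On $\Omega_t$, the Cauchy–Schwarz inequality gives
$$\mathrm E_t\big[2\|f\|_\infty;\,A\big]\le2n\sqrt{\delta_n}\qquad\text{whenever }\mathrm P_t(A)\le\delta_n .\tag{3.2}$$

**Theorem 3.2.** For any design and any $t\le n$, we have $r_t\le n^{2\varepsilon}G_t+1/n$ on $\Omega_t$.

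There are two ideas in the proof. At each level of uncertainty, the points that might beat $\hat x_t$ are near-optimal for one typical sample path, so they have few distinct representatives. Passing to a representative costs an additive error, which Lemma 2.5 turns into a multiplicative one.

*Proof.* Work on $\Omega_t$ and assume that $r=r_t>1/n$. Write
$$D_u=f(u)-f(\hat x_t),\qquad \mu_u=m_t(\hat x_t)-m_t(u)\ge0,\qquad s(u)=s_t(u,\hat x_t).$$
For $f\in\mathcal G_t$, we have $|D_u+\mu_u|\le\beta s(u)+n^{-2}$ for all $u$.

**a) Levels of uncertainty.** For $i\ge0$, put $\eta_i=2^ir/(8\beta)$ and
$$U_i=\{u:\ \eta_i<s(u)\le2\eta_i,\ \ \mu_u\le3\beta\eta_i\}.$$
Only $O(\log n)$ of these sets are non-empty.

Let $f\in\mathcal G_t$, and let $u$ belong to none of them. If $s(u)\le\eta_0$, then $D_u\le r/8+n^{-2}\le r/4$. Otherwise $D_u\le-\beta\eta_i+n^{-2}<0$ for some $i$. In both cases $D_u\le r/4$.

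**b) Covering $U_i$.** Markov's inequality gives $\mathrm P_t(\Delta(\hat x_t)\le2r)\ge1/2$. Hence some function in $\mathcal G_t$ satisfies $\Delta(\hat x_t)\le2r$. For this function and every $u\in U_i$,
$$\Delta(u)\le2r+3\beta\eta_i+2\beta\eta_i+n^{-2}\le22\beta\eta_i .$$
Put $\eta_i'=\eta_i/(8\beta)\ge n^{-2}$. Since the function belongs to $\mathcal N_n$, the set $U_i$ is covered by at most $n^\varepsilon(176\beta^2)^p$ sets that are $(K,\eta_i')$-flat.

Within one of these sets, each vector $\varphi(u)-\varphi(\hat x_t)$, $u\in U_i$, is within $\eta_i'$ of a point $w(u)$ in a fixed affine space of dimension at most $K$. Moreover, $\|w(u)\|_t\le3\eta_i$. By the volume bound, the points $w(u)$ are covered by $(1+48\beta)^K$ balls of $\|\cdot\|_t$-radius $\eta_i'$. Consequently, $U_i$ splits into $n^{\varepsilon+o(1)}$ classes of $s_t$-diameter at most $4\eta_i'=\eta_i/(2\beta)$.

**c) Representatives.** In each class, choose a point $u_0$ at which $m_t$ is within $\eta_i/4$ of its supremum over the class. If $f\in\mathcal G_t$ and $u$ belongs to that class, then
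$$f(u)-f(u_0)\le\eta_i/4+\eta_i/2+n^{-2}\le\eta_i\le s(u_0).$$
Together with a), this shows that for $f\in\mathcal G_t$,
$$\Delta(\hat x_t)\le r/4+\sum_{u_0}\big(D_{u_0}+s(u_0)\big)^+ .$$
The sum has $n^{\varepsilon+o(1)}$ terms, and the representatives depend only on the first $t$ answers. Taking $\mathrm E_t$, and using Lemma 2.5 and (3.2), we obtain
$$r\le r/4+n^{\varepsilon+o(1)}e^{L+1/2}G_t+\text{a negligible term}.$$
The last term is at most $r/4$, because $r>1/n$. The result follows. ∎

### 3.3. The upper bound

Consider a qEUBO design, with $X_{t+1}=(x_1,\dots,x_q)$ labelled as in (3.1). Call an index $j$ *active* at time $t$ if $\mathrm P_t(f(x_j)\ge f(x_1))>\delta_n$. The index $1$ is always active. Put
$$e_t=\max_{j\text{ active}}\mathrm E_t\Delta(x_j)\ \ge\ r_t .$$

**Theorem 3.3.** For any qEUBO design,
$$\sum_{t<n}\mathrm E\,e_t\le n^{1/2+(3p+6)\varepsilon}.\tag{3.3}$$
Consequently, $R_n\le n^{-1/2+o(1)}$.

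*Proof.* Let $w_t$ be the largest value of $s_t(x_1,x_j)$ over active $j$, attained at $j=j_t$.

**a) The regret is controlled by $w_t$.** Work on $\Omega_t$. If $j$ is active, some $f\in\mathcal G_t$ has $f(x_j)\ge f(x_1)$. Therefore
$$m_t(x_1)-m_t(x_j)\le\beta w_t+n^{-2}.$$
Next, for every $j$,
$$\mathrm E_t(f(x_j)-f(x_1))^+\le\beta w_t+2n^{-2}.$$
For active $j$, this follows from (2.3), (3.2) and $m_t(x_j)\le m_t(x_1)$. For inactive $j$, it follows from (3.2) alone. Now write
$$\mathrm E_t\Delta(x_j)=r_t+[m_t(\hat x_t)-m_t(x_1)]+[m_t(x_1)-m_t(x_j)].$$
Theorem 3.2 and (3.1) then yield
$$e_t\le n^{3\varepsilon}(w_t+1/n)\qquad\text{on }\Omega_t.\tag{3.4}$$

**b) Localization.** For $\eta=2^in^{-1/2}\le\bar s$ with $i\ge0$, let $T_\eta$ be the set of times $t<n$ at which $\Omega_t$ holds and $\eta<w_t\le2\eta$. Put $\rho=12n^{3\varepsilon}\eta$. Let $T_\eta'\subset T_\eta$ consist of the times at which both $x_1$ and $x_{j_t}$ lie in $S(\rho)$.

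The event $\{t\in T_\eta\}$ belongs to $\mathcal F_t$, and on it $e_t\le\rho/4$ by (3.4). By Markov's inequality, both points then lie in $S(\rho)$ with conditional probability at least $1/2$. Hence
$$\mathrm E|T_\eta|\le2\,\mathrm E|T_\eta'|.$$

**c) Counting.** We use the log-determinant argument with a finite-dimensional projection, as in [17]. Choose $c\in(0,1)$ such that $\log(1+\eta^2)\ge8c^2\eta^2$ for $\eta\le\bar s$. If $f\in\mathcal N_n$, the set $\varphi(S(\rho))$ lies within $c\eta$ of a subspace $E$ of dimension
$$M\le Kn^\varepsilon(12n^{3\varepsilon}/c)^p,$$
namely the sum of the subspaces given by Corollary 2.8.

For $t\in T_\eta'$, put $v_t=\varphi(x_1)-\varphi(x_{j_t})$. The operators
$$A_t=\mathrm{Id}+\sum_{i\in T_\eta',\ i<t}v_i\otimes v_i$$
satisfy $A_t\preceq V_t$. Hence $\langle v_t,A_t^{-1}v_t\rangle>\eta^2$ for $t\in T_\eta'$, and the rank-one update formula gives
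$$\log\det A_n\ge8c^2\eta^2|T_\eta'|.$$
By Fischer's inequality, $\det A_n$ is at most the product of the determinants of its blocks on $E$ and $E^\perp$. Each $v_t$ has a component of norm at most $2c\eta$ in $E^\perp$. Therefore
$$\log\det A_n\le M\log(1+n\bar s^2)+4c^2\eta^2|T_\eta'|.$$
It follows that $|T_\eta'|\le CM\eta^{-2}\log n$ when $f\in\mathcal N_n$. Since $|T'_\eta|\le n$ always, we obtain $\mathrm E|T_\eta|\le n^{(3p+2)\varepsilon}\eta^{-2}$.

**d) Summation.** We now have
$$\sum_{t<n}\mathrm E[w_t;\Omega_t]\le\sqrt n+\sum_\eta2\eta\,\mathrm E|T_\eta|\le5n^{1/2+(3p+2)\varepsilon}.$$
The quantities $\mathrm E[e_t;\Omega_t^c]\le\mathrm E[2\|f\|_\infty;\Omega_t^c]$ are negligible, so (3.4) gives (3.3).

Finally, $R_n\le R_t\le\mathrm Ee_t$ for every $t<n$. Dividing (3.3) by $n$ proves the last assertion, since $\varepsilon$ is arbitrary. ∎

## 4. Lower bounds and comparison with other designs

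### 4.1. Components that the answers do not reveal

Consider a design stopped at a stopping time $\tau\le n$. Let $\mathrm P^g$ be the law of the answers up to time $\tau$ when the utility is $g$. The chain rule and the Hessian bound (A.1) give
$$\mathrm{KL}(\mathrm P^g\,\|\,\mathrm P^{g'})\le\tfrac12\,\mathrm E^gQ_\tau(g-g').\tag{4.1}$$

Suppose that, for each $n$, we have such a design and a decomposition $f=f_0+f_1$ into independent centered Gaussian processes. Let $\mathrm P$ be the joint law of $f_0$, $f_1$ and the answers. Let $\mathrm P'$ be their joint law when the design is unchanged but the answers are generated from $f_0$. We say that $f_1$ is *hidden* if the total variation distance between $\mathrm P$ and $\mathrm P'$ tends to zero. Under $\mathrm P'$, the process $f_1$ is independent of $f_0$ and the answers.

**Lemma 4.1.** Let $\nu\ge2$ and fix $b>0$. Assume that $f_1$ is hidden, has $C^1$ sample paths, and satisfies $\operatorname{var}\partial_1f_1(x)\ge n^{-2b}$ for all $x$. Then any $\mathcal F_\tau$-measurable points $y_1,\dots,y_q$ satisfy
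$$\mathrm E\min_j\Delta(y_j)\ge n^{-2b-o(1)}.$$

*Proof.* Under $\mathrm P'$, given $f_0$ and the answers, each $\partial_1f(y_j)$ is Gaussian with variance at least $n^{-2b}$. Hence
$$\mathrm P'\big(\min_j|\partial_1f(y_j)|\le n^{-b}/L\big)\le q/L .$$
Fix $a\in(1,2)$, and let $\mathbf e$ be the first coordinate vector. With $\mathrm P$-probability tending to one, all $q$ derivatives exceed $n^{-b}/L$ in absolute value, and
$$|f(x+u\mathbf e)-f(x)-u\,\partial_1f(x)|\le L|u|^a$$
whenever both points belong to $\mathbb X$.

On this event, take $u=(n^{-b}/(2L^2))^{1/(a-1)}$. If $y_j$ is farther than $c_0$ from the boundary, moving it by $u\mathbf e$ or $-u\mathbf e$ shows that $\Delta(y_j)\ge un^{-b}/(2L)$. On the event $\mathcal B$ of (2.2), the same bound holds for the remaining $y_j$. Thus
$$\mathrm E\min_j\Delta(y_j)\ge(\mathrm P(\mathcal B)-o(1))\,n^{-ba/(a-1)-o(1)}.$$
Let $a\uparrow2$ to conclude. ∎

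**Proposition 4.2.** If $\nu<\infty$, then $R_n^*\ge n^{-\max(1/2,\,1-1/\nu)-o(1)}$.

*Proof.* Take any sequence of designs, with $\tau=n$. Put $h=n^{-1/(2\nu)}/L$, and let $f_0$ and $f_1$ carry the frequencies $|\omega|\le1/h$ and $|\omega|>1/h$ respectively. Then $\operatorname{var}f_1(x)\le Ch^{2\nu}$. By (4.1) and independence under $\mathrm P'$,
$$\mathrm{KL}(\mathrm P'\,\|\,\mathrm P)\le\tfrac12\mathrm E'Q_n(f_1)\le Cnh^{2\nu}\to0 .$$
So $f_1$ is hidden.

**a) The case $\nu\ge2$.** Here $\operatorname{var}\partial_1f_1(x)\ge ch^{2\nu-2}$. Apply Lemma 4.1 with $y_j=\hat x_n$ and any $b>(\nu-1)/(2\nu)$.

**b) The case $\nu<2$.** Put $u=he^{-L}$, and write
$$\Gamma g(x)=g(x+u\mathbf e)+g(x-u\mathbf e)-2g(x).$$
On the event $I=\{\operatorname{dist}(\hat x_n,\partial\mathbb X)>c_0\}$, we have $\Delta(\hat x_n)\ge\Gamma f(\hat x_n)/2$.

The field $\partial_1^2f_0$ has standard deviation $O(h^{\nu-2})$, and its canonical metric is at most $Ch^{\nu-3}|x-y|$. Dudley's bound therefore gives
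$$\mathrm E\sup|\Gamma f_0|\le Cu^2h^{\nu-2}\sqrt{\log n}=o(u^\nu).$$
On the other hand, the frequencies $1/u\le|\omega|\le2/u$ show that $\operatorname{var}\Gamma f_1(x)\ge cu^{2\nu}$.

Under $\mathrm P'$, the process $f_1$ is independent of $\hat x_n$. A centered Gaussian variable exceeds a quarter of its standard deviation with probability at least $1/3$. Returning to $\mathrm P$, we obtain for some $c'>0$
$$\mathrm P(\Delta(\hat x_n)\ge c'u^\nu)\ge\mathrm P(I)/3-o(1).$$
The left side is also at least $\mathrm P(\mathcal B)-\mathrm P(I)$, and hence at least $\mathrm P(\mathcal B)/4-o(1)$. Since $u^\nu=n^{-1/2-o(1)}$, the proof is complete. ∎

### 4.2. The exact exponent of qEUBO

**Theorem 4.3.** For every $\nu\in(0,\infty]$, every $d\ge1$, every $q\ge2$ and any qEUBO design,
$$R_n=n^{-1/2+o(1)}.$$

For smooth priors, we deduce the lower bound from the upper bound (3.3). That a small cumulative regret limits the information gathered is a familiar principle in bandit problems [5] and dynamic pricing [12]. Here (3.3) controls only the active alternatives, so we stop the design before an inactive one can appear.

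*Proof.* In view of Theorem 3.3 and Proposition 4.2, only the lower bound for $\nu>2$ remains. Keep the notation of Section 3, and put $\varepsilon'=(3p+6)\varepsilon$. Let $\tau$ be the first $t<n$ at which $\Omega_t$ fails or
$$\mathrm E_tf^*-\alpha_t(X_{t+1})\le1/n ,$$
and let $\tau=n$ if there is no such time.

**a) All indices are active before $\tau$.** Let $t<\tau$ and $j\ne1$, and put $M_j=\max_{l\ne j}f(x_l)$. Replacing $x_j$ by $u\in Z_n$ cannot increase $\alpha_t$. Hence
$$\mathrm E_t(f(x_j)-f(x_1))^+\ge\mathrm E_t(f(x_j)-M_j)^+\ge\mathrm E_t(f(u)-M_j)^+ .$$
The sum of the right side over $u\in Z_n$ is at least
$$\mathrm E_t\big(\max_{Z_n}f-M_j\big)\ge n^{-1}-n^{-3}.$$
Thus the left side is at least $1/(2n|Z_n|)$, which exceeds $2n\sqrt{\delta_n}$. By (3.2), $j$ is active.

Let $A_f$ be the conditional expectation, given $f$, of $\sum_{t\le\tau}\sum_j\Delta(X_{t,j})$. It now follows from (3.3) that
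$$\mathrm EA_f\le q\,n^{1/2+\varepsilon'}.\tag{4.2}$$

**b) A hidden tilt.** Put $\zeta=n^{-1/4-\varepsilon'}$. Since $\zeta\|\ell_1\|\le1$, the kernel $k-\zeta^2\ell_1\otimes\ell_1$ is a covariance. We may therefore write $f=f_0+f_1$, where $f_1=\zeta\xi\ell_1$ and $\xi$ is a standard Gaussian variable independent of $f_0$. By (4.1) and (2.5),
$$\mathrm{KL}(\mathrm P^f\,\|\,\mathrm P^{f_0})\le q\,\zeta^2\xi^2C_fA_f .$$
The laws of $\xi$ and $C_f$ do not depend on $n$, so (4.2) shows that the right side tends to zero in probability. By Pinsker's inequality and bounded convergence, $f_1$ is hidden. Also, $\operatorname{var}\partial_1f_1\ge\zeta^2$ by (2.1).

**c) Conclusion.** Let $(y_1,\dots,y_q)$ be $X_{\tau+1}$ if $\tau<n$, and $(\hat x_n,\dots,\hat x_n)$ otherwise. By the definition of $\tau$, and because the events $\Omega_t$ are overwhelming,
$$\mathrm E\min_j\Delta(y_j)\le R_n+2/n .$$
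Lemma 4.1 bounds the left side from below by $n^{-1/2-2\varepsilon'-o(1)}$. As $\varepsilon'$ is arbitrarily small, the theorem follows. ∎

### 4.3. Faster designs for smooth priors

**Theorem 4.4.**

i) If $\nu>1$, there are non-adaptive designs, depending on $n$, with $R_n\le n^{-(2\nu-2)/(2\nu+d)+o(1)}$. For $\nu=\infty$, the bound is $n^{-1+o(1)}$.

ii) If $\nu<\infty$, then $R_n^*=n^{-\max(1/2,\,1-1/\nu)+o(1)}$.

In particular, qEUBO has the optimal exponent exactly when $\nu\le2$. It is polynomially slower than a non-adaptive design when $\nu>2+d/2$. The exponent $1-1/\nu$ is the one found by Polyak and Tsybakov [15] for smooth, strongly concave functions with numerical observations.

*Proof.* By Theorem 3.3 and Proposition 4.2, it remains to prove i), and the upper bound in ii) for $\nu>2$. Fix a non-integer $a\in(1,\nu)$, and let $x^*$ be a maximizer of $f$.

**a) Probing a cube.** Fix nodes in $[0,1]^d$ that are unisolvent for polynomials of degree at most $\lfloor a\rfloor$. Rescale them to a closed dyadic cube of side $h$, obtaining nodes $z_i$ and Lagrange polynomials $\lambda_i$. On this cube,
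$$\sum_i\lambda_i=1,\qquad|\lambda_i|\le C,\qquad|\nabla\lambda_i|\le C/h.$$
By Taylor's formula, the remainder $\varphi-\sum_i\lambda_i\varphi(z_i)$ has norm at most $Ch^a$ and Lipschitz constant at most $Ch^{a-1}$.

To *probe* the cube is to ask each query $(z_i,0,\dots,0)$ a total of $\lceil h^{-2a}\rceil$ times. Afterwards $s_t(z_i,0)\le h^a$. Consequently, if $x$ and $y$ belong to probed cubes of side $h$,
$$s_t(x,y)\le Ch^{a-1}\min(h,|x-y|).\tag{4.3}$$
Indeed, interpolation gives $s_t(x,0)\le Ch^a$, and gives the Lipschitz bound within one cube. For two cubes that touch, pass through a common point whose coordinates lie between those of $x$ and $y$. For disjoint cubes, $|x-y|\ge h$.

**b) From (4.3) to the regret.** Suppose that, with overwhelming probability, $x^*$ belongs to a probed cube of side $h$. Let $\tilde x$ maximize the posterior mean over these cubes. By (2.3), with overwhelming probability,
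$$\Delta(\tilde x)\le\gamma|\tilde x-x^*|+n^{-2},\qquad\gamma=C\beta h^{a-1}.$$
Let $W_i$ be the function of Lemma 2.9 for $\ell_i$. Applying (2.1) and (2.4) with $z=2d\gamma$ gives
$$\gamma|\tilde x-x^*|\le\frac1{2d}\sum_iW_i(z)+\frac12\Delta(\tilde x).$$
Since $\mathrm EW_i(z)\le Cz^2$, and since $\hat x_n$ is the Bayes recommendation,
$$R_n\le\mathrm E\Delta(\tilde x)\le C\beta^2h^{2a-2}+3n^{-2}.\tag{4.4}$$

**c) A non-adaptive design.** Probe all dyadic cubes of side $h$. The budget allows $h\asymp n^{-1/(2a+d)}$. Assertion i) follows from (4.4) on letting $a\uparrow\nu$.

**d) An adaptive design.** Let $\nu<\infty$, and start with the single cube $\mathbb X$. At side $h$, probe all current cubes. Keep those on which the posterior mean comes within $b_h=C\beta h^a$ of its maximum over the current cubes, and split each kept cube into $2^d$ cubes. Fix $\varepsilon>0$, and stop after probing at side $h\asymp n^{-1/(2\nu+\varepsilon)}$, or earlier if the budget runs out.

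Take the constant in $b_h$ large enough. On the event of Proposition 2.6, (4.3) shows that a cube containing $x^*$ is always kept, and that every kept cube meets $S(2b_h)$. By Proposition 2.7, with overwhelming probability the number of kept cubes of side $h$ is at most
$$n^{o(1)}(1+b_h^{1/\nu}/h)^d=n^{o(1)}h^{-d(1-a/\nu)}.$$
All probes down to side $h$ then take $n^{o(1)}h^{-2a-d(1-a/\nu)}$ queries. For $a$ close to $\nu$, this is less than $n$ at the final side. Hence (4.4) applies, and gives
$$R_n^*\le n^{-(2a-2)/(2\nu+\varepsilon)+o(1)}.$$
Let $a\uparrow\nu$ and then $\varepsilon\downarrow0$. ∎

## Appendix A: Technical results and proofs

### A.1. The posterior distribution

The Hessian of $z\mapsto\log\sum_je^{z_j}$ has quadratic form
$$\sum_{j<l}\pi_j\pi_l(g_j-g_l)^2\le\sum_{j<l}(g_j-g_l)^2,\qquad\pi_j=\frac{e^{z_j}}{\sum_le^{z_l}}.\tag{A.1}$$
If all $|z_j|\le B$, then $\pi_j\pi_l\ge q^{-2}e^{-4B}$.

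Fix the first $t$ answers, and a finite set $Z$ containing $x$, $y$ and the queried points. On $Z$ we may write $f(z)=\langle\theta,\varphi(z)\rangle$, where $\theta$ is a priori a standard Gaussian vector in the span of $\varphi(Z)$. This space is invariant under $V_t$. By Bayes' formula and (A.1), the posterior density of $\theta$ is $e^{-U}$, where
$$\nabla^2U\preceq V_t\ \text{ everywhere},\qquad\nabla^2U\succeq q^{-2}e^{-4B}V_t\ \text{ on }\{\max_Z|f|\le B\}.\tag{A.2}$$
Put $v=\varphi(x)-\varphi(y)$, so that $D=f(x)-f(y)=\langle\theta,v\rangle$.

*Proof of Lemma 2.4.* We use the following inequality of Brascamp and Lieb [3, Theorem 5.1]. If a probability density is a log-concave function times a Gaussian density with covariance $\Sigma$, then $\operatorname{var}\langle\theta,v\rangle\le\langle v,\Sigma v\rangle$.

The set $A$ is convex. By (A.2), the inequality applies with $\Sigma=q^2e^{4B}V_t^{-1}$ to $\mathrm P_t(\cdot\mid A)$ and to all its exponential tilts by $D$. The log-Laplace transform of $D$ therefore has second derivative at most $\sigma^2$ everywhere. Both assertions follow. ∎

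*Proof of Lemma 2.5.* We may assume $s>0$. Put $g=V_t^{-1}v/s$, so that $\langle g,v\rangle=s$ and $\langle g,V_tg\rangle=1$. Let $\Xi=\langle\nabla U(\theta),g\rangle$. By (A.2), for all real $z$,
$$U(\theta+zg)\le U(\theta)+z\Xi+z^2/2 .$$
Since $e^{-U(\theta+zg)}$ integrates to one, we get $\mathrm E_te^{-z\Xi}\le e^{z^2/2}$. Hence $\mathrm P_t(\Xi>L)\le e^{-L^2/2}$.

A change of variables and the case $z=1$ give
$$\mathrm E_tD^+=\int(\langle\theta,v\rangle+s)^+e^{-U(\theta+g)}\,d\theta\ \ge\ e^{-L-1/2}\,\mathrm E_t[(D+s)^+;\ \Xi\le L].$$
The Cauchy–Schwarz inequality bounds the contribution of $\{\Xi>L\}$. ∎

*Proof of Proposition 2.6.* By a union bound, it suffices to treat one $t\le n$. Apply Lemma 2.4 with $B=u=L$, and with $Z$ the union of $Z_n$ and the queried points. The probability $\mathrm P(A^c)\le\mathrm P(\|f\|_\infty>L)$ is negligible.

Put $\tilde m=\mathrm E_t(f\mid A)$. By a union bound over pairs, with overwhelming probability,
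$$|(f-\tilde m)(x)-(f-\tilde m)(y)|\le\beta s_t(x,y)\qquad(x,y\in Z_n).$$
With overwhelming probability we also have
$$\mathrm P_t(A^c)\le n^{-10},\qquad\mathrm E_t\|f\|_\circ^2\le n^2,\qquad\|f\|_\circ\le n.$$
In that case,
$$|\tilde m(x)-m_t(x)|=\frac{|\operatorname{cov}_t(f(x),\mathbf 1_A)|}{\mathrm P_t(A)}\le2n^{-4}.$$
Moving a point to its nearest grid point changes $f$ and $m_t$ by at most $n^{-3}$ each, and changes $s_t$ by at most $Cn^{-4}$. The resulting errors in (2.3) add up to less than $n^{-2}$. ∎

### A.2. Near-optimal sets

*Proof of Proposition 2.7.* We show that, for each dyadic $h\in[n^{-2/\nu},1]$, the set $S(h^\nu)$ meets at most $n^{o(1)}$ closed dyadic cubes of side $h$, with overwhelming probability uniformly in $h$. This suffices by a union bound over $h$. Indeed, for $\rho\le1$ we take the smallest dyadic $h$ with $h^\nu\ge\rho$, and for $\rho>1$ we use the cube $\mathbb X$.

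**a) Independent heights.** Split the cubes into $3^d$ classes according to their indices modulo $3$, and fix a class. Let $\psi$ be a smooth function equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. For the cube $I_i=z_i+[0,h]^d$ of the class, put $g_i=h^\nu\psi((\cdot-z_i)/h)$.

These functions have disjoint supports. For every integer $m\ge0$, therefore,
$$\Big\|\sum_ic_ig_i\Big\|_{H^m}^2\le C_mh^{2\nu+d-2m}\sum_ic_i^2 .$$
Interpolation to the order $\nu+d/2$ gives $\|\sum_ic_ig_i\|_{\mathbb H}^2\le C_0^2\sum_ic_i^2$. It follows that $k-C_0^{-2}\sum_ig_i\otimes g_i$ is a covariance, and that in distribution
$$f=\tilde f+C_0^{-1}\sum_i\xi_ig_i .$$
Here the $\xi_i$ are independent standard Gaussian variables, independent of a continuous Gaussian process $\tilde f$.

Given $\tilde f$, the variables $H_i=C_0h^{-\nu}\max_{I_i}f$ are independent and Gaussian, with unit variance. If $I_i$ meets $S(h^\nu)$, then $H_i\ge\max_jH_j-C_0$.

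**b) Few heights are close to the largest.** Condition on $\tilde f$. We may assume that the class has more than $L^2$ cubes. Choose $u$ such that $\sum_i\mathrm P(H_i>u)=L^2$. Then $\mathrm P(\max_iH_i\le u)\le e^{-L^2}$.

Comparing the standard Gaussian density at $z$ and at $z+C_0$, for $z\le L$, gives
$$\mathrm P(H_i>u-C_0)\le e^{C_0L+C_0^2/2}\,\mathrm P(H_i>u)+e^{-L^2/2}.$$
There are polynomially many cubes. So the number $N$ of indices with $H_i>u-C_0$ is a sum of independent Bernoulli variables, with mean at most
$$\mu=L^2e^{C_0L+C_0^2/2}+1=n^{o(1)}.$$
Since $\mathrm Ee^N\le e^{2\mu}$, we have $\mathrm P(N>2\mu+L^2)\le e^{-L^2}$. This proves the claim. ∎

*Proof of Corollary 2.8.* Fix a non-integer $a<\nu$. By Taylor's formula for $\varphi$, a cube in $\mathbb X$ of side at most $(\eta/C)^{1/a}$ is $(K,\eta)$-flat, with $K$ depending only on $a$ and $d$.

If $\nu=\infty$, then $O(n^{2d/a})$ such cubes cover $\mathbb X$, and we choose $a>2d/\varepsilon$.

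If $\nu<\infty$, subdivide the cubes of Proposition 2.7. Since $\eta\ge n^{-2}$, this produces at most
$$n^{o(1)}\big(1+\rho^{1/\nu}\eta^{-1/a}\big)^d\le n^{2d(1/a-1/\nu)+o(1)}(\rho/\eta)^{d/\nu}$$
flat cubes. We then choose $a$ close enough to $\nu$. ∎

*Proof of Lemma 2.9.* To obtain (2.4), evaluate $f+z\ell$ at one of the two points and $f-z\ell$ at the other.

Write $f=f_\perp+\xi\ell$, where $\xi\sim\mathcal N(0,\|\ell\|^{-2})$ is independent of $f_\perp$. Given $f_\perp$, the function $M(z)=\max(f_\perp+z\ell)$ is convex and $\|\ell\|_\infty$-Lipschitz. Its second derivative $M''$ is thus a positive measure of mass at most $2\|\ell\|_\infty$, and
$$W(z)=\int(z-|u-\xi|)^+\,M''(du).$$
The density of $\xi$ is bounded, so $\mathrm EW(z)\le Cz^2$.

By the differentiation theorem for measures, $M''([\xi-z,\xi+z])=O(z)$ as $z\to0$, almost surely. Since $M''$ has finite mass, $C_f=4\sup_{z>0}W(z)/z^2$ is almost surely finite. Optimizing (2.4) over $z$ gives (2.5). ∎

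## References

[1] R. Astudillo, Z. J. Lin, E. Bakshy and P. I. Frazier (2023). qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. *AISTATS*.

[2] J. Bect, F. Bachoc and D. Ginsbourger (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25(4A).

[3] H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22.

[4] E. Brochu, N. de Freitas and A. Ghosh (2007). Active preference learning with discrete choice data. *NIPS*.

[5] S. Bubeck, R. Munos and G. Stoltz (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.* 412.

[6] W. Chu and Z. Ghahramani (2005). Preference learning with Gaussian processes. *ICML*.

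[7] M. H. DeGroot (1962). Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33.

[8] J. González, Z. Dai, A. Damianou and N. D. Lawrence (2017). Preferential Bayesian optimization. *ICML*.

[9] J.-B. Grill, M. Valko and R. Munos (2018). Optimistic optimization of a Brownian. *NeurIPS*.

[10] S. Iwazaki (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.

[11] A. Kayal, S. Vakili, L. Toni, D.-S. Shiu and A. Bernacchia (2025). Bayesian optimization from human feedback: Near-optimal regret bounds. *ICML*.

[12] N. B. Keskin and A. Zeevi (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62.

[13] Z. J. Lin, R. Astudillo, P. I. Frazier and E. Bakshy (2022). Preference exploration for efficient Bayesian optimization with multiple outcomes. *AISTATS*.

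[14] B. Pásztor, P. Kassraie and A. Krause (2024). Bandits with preference feedback: A Stackelberg game perspective. *NeurIPS*.

[15] B. T. Polyak and A. B. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26.

[16] J. Scarlett (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.

[17] S. Vakili, K. Khezeli and V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

[18] P. Viappiani and C. Boutilier (2010). Optimal Bayesian recommendation sets and myopically optimal choice query sets. *NIPS*.

[19] Z. Wang, V. Y. F. Tan and J. Scarlett (2022). Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.* 70.

[20] K. Wu and J. R. Gardner (2026). Knowledge gradient for preference learning. arXiv:2601.22335.

[21] W. Xu, W. Wang, Y. Jiang, B. Svetozarevic and C. N. Jones (2024). Principled preferential Bayesian optimization. *ICML*.
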